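# The effective dimension of an additive model with two predictors on a common cycle

Claude

*Autonomous unpublished manuscript*

**Abstract.** The known oracle results for additive regression require a design density or a positive angle between the component spaces. We study what happens when both can fail, because two predictors are periodic functions of one latent phase, shifted by a lag. The components have Hölder smoothness $s\ge1$, the errors are Gaussian, and the phase and the remaining predictors have a density bounded away from zero and infinity. For any two Lipschitz, piecewise monotone waveforms, a component can be estimated at a given point, for almost every lag, at the bivariate rate $n^{-s/(2s+2)}$ up to logarithms. Triangular waves show that this exponent is sharp. For analytic waveforms with one nondegenerate peak, one nondegenerate trough and no other critical point, the univariate exponent holds at every point for almost every lag. For these waveforms we find the effective dimension at every lag whose associated circle map has a non-Liouville rotation number. It is a Diophantine type or an explicit function of the multiplicities of periodic points, and it can exceed two. The best rate in this classification is exactly $n^{-s/(2s+1)}(\log n)^{(s+1)/(2s+1)}$. One linear estimator attains all these rates without knowing the waveforms, the lag or the phases.

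*Keywords:* concurvity; confidence band; minimax rate; oracle property; rotation number; small divisors

## 1. Introduction

The main reason for using the additive model
$$Y=m(\mathbf X)+\sigma\varepsilon,\qquad m(\mathbf x)=c+\sum_{\alpha=1}^d m_\alpha(x_\alpha),\qquad \mathbf x\in[0,1]^d,\tag{1.1}$$
is that its components are as easy to estimate as functions of one variable. A function of $D$ variables with smoothness $s$ has minimax rate $n^{-s/(2s+D)}$, and we call the number $D$ in such a rate the effective dimension. Stone (1985) showed that additivity gives $D=1$. Linton (1997), Mammen, Linton and Nielsen (1999) and Horowitz, Klemelä and Mammen (2006) matched the accuracy of an oracle who knows the other components. Wang and Yang (2009) did so uniformly over an interval, with a spline fit followed by a kernel smoother.

These results need the design to keep the components apart. Wang and Yang assume a density bounded below on the cube, which lets the $L^2$ norm of an additive function control the norms of its components. Wahl (2014) takes this consequence as his basic hypothesis, in the form of a positive angle between the component spaces. Gregory, Mammen and Wahl (2021) use a similar condition. The recent theories of Jirak, Meister and Rohde (2026) and Ferrere, Gamboa and Loubes (2026) work with design densities. A small or zero angle is known as concurvity (Buja, Hastie and Tibshirani, 1989), and it is a recognized difficulty with environmental data (Ramsay, Burnett and Krewski, 2003). The results just cited do not say what the effective dimension is when the angle is zero.

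We take up this question for two predictors that follow the same cycle:
$$X_1=\gamma_1(U),\qquad X_2=\gamma_2(U+\tau).\tag{1.2}$$
Here $U$ is an unobserved phase, $\gamma_1,\gamma_2$ are periodic waveforms and $\tau$ is a lag. Day length and seasonal mean temperature are an example. The pair $(X_1,X_2)$ lies on a closed curve and has no density. The sum $m_1+m_2$ is easy to estimate on this curve, and the difficulty is to split it.

We obtain three results for Hölder components with $s\ge1$, under the sampling assumptions of Section 2.

1. For any Lipschitz, piecewise monotone waveforms, the effective dimension at a given point is at most two for almost every lag. This bound cannot be improved.
2. For analytic waveforms with exactly two critical points, both nondegenerate, it is one for almost every lag. This holds although the angle between the component spaces is zero.
3. For the same waveforms we compute it at every lag, apart from a null set on which a certain rotation number is Liouville. All values in $[1,\infty]$ occur, and the oracle rate is always missed by at least a power of $\log n$.

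Several ingredients come from elsewhere. The estimator and its reduction to a modulus of continuity are due to Donoho (1994). Splitting a function on a closed curve into $m_1(x_1)+m_2(x_2)$ is the Dirichlet problem for the string equation. Its dependence on arithmetic goes back to Bourgin and Duffin (1939), and the circle map that we use to John (1941). See also Fox and Pucci (1958) on stability, Arnold (1961), and Dyatlov, Wang and Zworski (2021). Averaging over a parameter to control small divisors is in the spirit of Forni (1997). In statistics, Diophantine rates appear in the boxcar deconvolution problem of Johnstone and Raimondo (2004).

Our contributions are an averaging inequality that holds for all such waveforms, and sharp stability bounds when smoothness is measured in the predictors themselves. With smoothness measured in this way, the turning points of a waveform offset the small divisors and bring the dimension down from two to one.

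Section 2 defines the estimator and states the theorems. Section 3 reduces them to four propositions. Section 4 gives examples and Section 5 concludes. The proofs are in the Appendix.

## 2. The estimator and its minimax risk

Let $\{(Y_i,\mathbf X_i)\}_{i=1}^n$ be an i.i.d. sample from (1.1) and (1.2), with $d\ge2$, $s\ge1$ and $L,\sigma>0$ fixed. Write $\mathbb T=\mathbb R/\mathbb Z$, and let $\langle y\rangle$ be the distance from $y$ to the nearest integer. With $k_s=\lceil s\rceil-1$, put
$$\|g\|_{C^s}=\max_{k\le k_s}\sup|g^{(k)}|+\sup_{x\ne y}\frac{|g^{(k_s)}(x)-g^{(k_s)}(y)|}{|x-y|^{s-k_s}}.$$
We use the following assumptions.

- **(A1)** The function $m$ lies in the class $\mathcal M$ defined by $|c|\le L$, $\int_0^1m_\alpha=0$ and $\|m_\alpha\|_{C^s}\le L$ for all $\alpha$.
- **(A2)** The error $\varepsilon$ is standard normal and independent of $(U,X_3,\dots,X_d)$.
- **(A3)** The vector $(U,X_3,\dots,X_d)$ has a density bounded away from zero and infinity on $\mathbb T\times[0,1]^{d-2}$.
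- **(A4)** Each $\gamma_\alpha$ maps $\mathbb T$ onto $[0,1]$, is Lipschitz, and has finitely many monotone pieces.
- **(A4′)** In addition, each $\gamma_\alpha$ is real analytic and has exactly two critical points, with $\gamma_\alpha''\neq0$ at both.

Generic positive constants $c,C$ may depend on $s,L,\sigma,d$ and the design, but not on $n$. For a given design, the minimax risks are
$$R_n(x)=\inf_{\hat m_1}\sup_{m\in\mathcal M}E|\hat m_1(x)-m_1(x)|,\qquad R_n=\sup_{x\in[0,1]}R_n(x).$$
The infimum includes estimators that know the design distribution.

Our estimator uses only the observed predictors. For weights $w\in\mathbb R^n$ with Euclidean norm $|w|$, define
$$E_\lambda(x)=\min_w\Big\{\sup_{m\in\mathcal M}\Big|\sum_iw_im(\mathbf X_i)-m_1(x)\Big|+\lambda|w|\Big\},\qquad \hat m_{1,\lambda}(x)=\sum_i\hat w_iY_i,\tag{2.1}$$
where $\hat w$ is the minimizer of least norm.

**Theorem 1.** *Assume (A1)–(A4) and fix $x\in[0,1]$. For Lebesgue almost every $\tau$,*
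$$R_n(x)=O\big\{(n^{-1}\log^6n)^{s/(2s+2)}\big\}.$$
*For the triangular waves $\gamma_1(\theta)=\gamma_2(\theta)=2\langle\theta\rangle$, one has $R_n(x)\ge cn^{-s/(2s+2)}$ for every $\tau$ and $x$.*

Now assume (A4′). We call the critical points of $\gamma_1$ and of $\gamma_2(\cdot+\tau)$ the *folds*. Let $\iota_\alpha(\theta)$ be the other phase at which $X_\alpha$ takes the same value as at $\theta$, with $\iota_\alpha(\theta)=\theta$ at its two folds. By the Morse lemma, $\iota_\alpha$ is an analytic, orientation-reversing involution. Hence
$$T=\iota_1\circ\iota_2$$
is an orientation-preserving analytic diffeomorphism of $\mathbb T$. Its rotation number is $\rho=\lim_k T^k(\theta)/k$, computed for a lift of $T$ to $\mathbb R$.

Suppose that $\rho=p/q$ in lowest terms and $T^q\ne\mathrm{id}$. Then $T$ has a finite, nonempty set of periodic points, all of period $q$. For such a point $\theta$, let $\mu(\theta)$ be the order to which $T^q-\mathrm{id}$ vanishes there. The point is hyperbolic if $\mu(\theta)=1$. Put $e(\theta)=2$ if its orbit contains a fold, and $e(\theta)=1$ otherwise.

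If $\rho$ is irrational, its Diophantine type is
$$\nu=\limsup_{k\to\infty}\frac{\log(1/\langle k\rho\rangle)}{\log k}\in[1,\infty].$$
The number $\rho$ is Liouville if $\nu=\infty$, and badly approximable if $\inf_{k\ge1}k\langle k\rho\rangle>0$. Finally, set
$$r_n=n^{-s/(2s+1)}(\log n)^{(s+1)/(2s+1)}.$$

**Theorem 2.** *Assume (A1)–(A4) and (A4′).*

*(i) If $\rho=p/q$ and $T^q=\mathrm{id}$, then $m_1$ is not identifiable and $R_n\ge c$.*

*(ii) If $\rho$ is rational and all periodic points are hyperbolic, then $R_n\asymp r_n$.*

*(iii) In the remaining rational cases, $R_n\asymp n^{-s/(2s+D)}$, where*
$$D=\max_{\theta\ \mathrm{periodic}}\frac{2\mu(\theta)-1}{e(\theta)}\ \ge\ \frac32.$$

*(iv) If $\rho$ is irrational of type $\nu<\infty$, then $R_n\ge cr_n$ and*
$$\limsup_{n\to\infty}\frac{\log R_n}{\log n}=-\frac{s}{2s+\nu}.$$
*If $\rho$ is badly approximable, then $R_n\asymp r_n$.*

**Theorem 3.** *Assume (A1)–(A4) and (A4′). For Lebesgue almost every $\tau$,*
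$$cr_n\le R_n\le n^{-s/(2s+1)+o(1)}.$$

**Theorem 4.** *Assume (A1)–(A4).*

*(a) For every $x$, the estimator $\hat m_{1,\sigma}(x)$ has maximal risk at most $CR_n(x)$.*

*(b) For $\beta\in(0,1)$, let $\lambda=\sigma[2\log\{2(n+1)/\beta\}]^{1/2}$, and let $x^*$ be a multiple of $1/n$ nearest to $x$. The band*
$$\hat m_{1,\lambda}(x^*)\pm\{E_\lambda(x^*)+L/n\},\qquad x\in[0,1],$$
*covers $m_1$ with probability at least $1-\beta$ for every $n$. Its maximal width is $O_p(R_n\sqrt{\log n})$.*

*(c) Replace the predictors $X_1,X_2$ in (1.1) by $X_1+Z_1,X_2+Z_2$, where $(Z_1,Z_2)$ is independent of all other variables and $|Z_\alpha|\le\eta\le1/4$. Let the Hölder bounds on $m_1,m_2$ hold on $[-1/4,5/4]$. For $x,x'\in[\eta,1-\eta]$, the version of (2.1) with $\lambda=\sigma$ and target $m_1(x)-m_1(x')$ has risk at most $CR_n\sqrt{\log n}$. Here $R_n$ is the risk of the unperturbed design, and $C$ does not depend on $\eta$ or on the law of $(Z_1,Z_2)$.*

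**Remark 1.** In every case of Theorem 2 the maximal correlation of $X_1$ and $X_2$ equals one. Otherwise the variance of $m_1(X_1)+m_2(X_2)$ would control that of $m_1(X_1)$. Proposition 1 and Lemma A.1 would then give $R_n=O(n^{-s/(2s+1)})$, contrary to the lower bounds. So the angle does not distinguish a nearly univariate problem from an unidentifiable one.

**Remark 2.** The upper bounds in Theorem 2(ii), Theorem 2(iv) and Theorem 3 use the smoothness $s$ of $m_1$ only. As in Wang and Yang (2009), a Lipschitz bound suffices for the other components.

**Remark 3.** Theorem 4(c) covers designs that have a density but concentrate near the curve at any speed. For comparison, suppose $\gamma_1=\gamma_2$ and $\tau=0$. Testing linear components with opposite slopes then gives a lower bound of order $\min\{1,(n\eta^2)^{-1/2}\}$ for a fixed contrast.

## 3. Decomposition

Write $\|\cdot\|$ for the norm of $L^2(\mathbb T)$ and $\bar f$ for the mean of $f$ on $\mathbb T$. To a pair $(m_1,m_2)$ we attach
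$$u=m_1\circ\gamma_1,\qquad v=m_2\circ\gamma_2(\cdot+\tau),\qquad f=u+v.$$
Call the pair *$\delta$-feasible* if $\int_0^1m_\alpha=0$ and $\|m_\alpha\|_{C^s}\le1$ for $\alpha=1,2$, and $\|f-\bar f\|\le\delta$. Define
$$\omega_x(\delta)=\sup\{|m_1(x)|:(m_1,m_2)\text{ is $\delta$-feasible}\},\qquad \omega(\delta)=\sup_x\omega_x(\delta).$$
Scaling shows that $\omega_x(C\delta)\le C\omega_x(\delta)$ for $C\ge1$, so constants in the constraints do not affect orders. Also, $\omega(\delta)$ has the order of the largest possible oscillation of $u$. When bounding it we may therefore ignore the integral constraints.

**Proposition 1.** *Under (A1)–(A4), $R_n(x)\asymp\omega_x(n^{-1/2})$ uniformly in $x$.*

Theorem 1 rests on the next inequality. Its proof uses the fact that a complex-valued function of a periodic real signal traces a loop with zero signed area.

**Proposition 2.** *Assume (A4) and fix $\theta_0\in\mathbb T$. For almost every $\tau$ there is a constant $C$ such that*
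$$u(\theta_0)^2+\|u\|^2\le C(\log K)^3\big\{K\|u+v\|^2+K^{-1}(\|u'\|^2+\|v'\|^2)\big\}$$
*for all $K\ge2$ and all Lipschitz $m_1,m_2$ with $\bar u=\bar v=0$.*

Under (A4′) we have $u\circ\iota_1=u$ and $v\circ\iota_2=v$. Therefore
$$u\circ T-u=f\circ\iota_2-f,\qquad v\circ T^{-1}-v=f\circ\iota_1-f.\tag{3.1}$$
For a $\delta$-feasible pair both right sides have norm at most $C\delta$. Thus the data determine the increments of $u$ along orbits of $T$. The task is to carry a value along an orbit to a place where smoothness determines it. Put
$$\Omega(\delta)=\delta^{2s/(2s+1)}\{\log(1/\delta)\}^{(s+1)/(2s+1)}.$$

**Proposition 3.** *Assume (A4) and (A4′), and let $\delta\to0$. In cases (i), (ii) and (iii) of Theorem 2 one has, respectively, $\omega(0)>0$, $\omega(\delta)\asymp\Omega(\delta)$ and $\omega(\delta)\asymp\delta^{2s/(2s+D)}$.*

**Proposition 4.** *Assume (A4) and (A4′). Suppose that $\langle k\rho\rangle\ge ck^{-a}$ for all $k\ge1$ and some $a\ge1$, and let $\delta\to0$.*

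*(a) If $a>1$, then $\omega(\delta)\le C\delta^{2s/(2s+a)}$. If $a=1$, then $\omega(\delta)\le C\Omega(\delta)$.*

*(b) For every integer $k\ge1$, $\omega(k^{-2s}\langle k\rho\rangle)\ge ck^{-2s}$.*

*(c) One has $\omega(\delta)\ge c\Omega(\delta)$.*

Theorem 2(i)–(iii) follows from Propositions 1 and 3. For part (iv), apply Proposition 4(a) with $a\downarrow\nu$, or with $a=1$ in the badly approximable case. For any $\kappa<\nu$ there are infinitely many $k$ with $\langle k\rho\rangle\le k^{-\kappa}$. Part (b) then gives $R_n\ge cn^{-s/(2s+\kappa)}$ along $n=\lfloor k^{4s+2\kappa}\rfloor$. Part (c) gives $R_n\ge cr_n$.

The lower bounds in Propositions 3 and 4 share one construction. Given a smooth function $\varphi$ on $\mathbb T$, define a pair by
$$u=\varphi+\varphi\circ\iota_1,\qquad v=-\varphi-\varphi\circ\iota_2.\qquad\text{Then}\quad f=(\varphi\circ T-\varphi)\circ\iota_2.\tag{3.2}$$
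It is thus enough to find nearly invariant functions $\varphi$ for which $m_1$ and $m_2$ have bounded Hölder norms.

## 4. Examples

**Sinusoids.** Let $\gamma_1(\theta)=\gamma_2(\theta)=(1+\cos2\pi\theta)/2$, so that the curve is an ellipse, possibly degenerate. Then $T(\theta)=\theta+2\tau$.

- Rational lags are not identifiable. For example, $\tau=1/4$ gives a circle, whose equation is an additive relation.
- If $\tau$ is a quadratic irrational and $s=2$, the rate is exactly $n^{-2/5}(\log n)^{3/5}$.
- Irrational numbers of every type exist, so every effective dimension in $[1,\infty)$ occurs, in the sense of Theorem 2(iv).
- Since $T$ is already a rotation, the proof of Proposition 4(b) applies to Liouville lags too. For these the components are identifiable, but $R_n$ is not $O(n^{-\kappa})$ for any $\kappa>0$.

**Branches that meet.** Take $\tau=0$ and, up to affine rescaling onto $[0,1]$,
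$$\gamma_1=\cos2\pi\theta,\qquad \gamma_2=\cos2\pi\theta+\kappa\sin(2\pi\theta)P(\cos2\pi\theta),$$
where $P$ is a polynomial and $\kappa\neq0$ is small. Since $\gamma_2(\theta)-\gamma_2(-\theta)=2\kappa\sin(2\pi\theta)P(\cos2\pi\theta)$, the fixed points of $T$ correspond to the zeros of $P$ in $[-1,1]$. An interior zero of order $k$ has $\mu=k$ and $e=1$. A zero of order $k$ at $\pm1$ has $\mu=2k$ and $e=2$.

| $P(y)$ | Feature of the curve | Effective dimension | Order of $R_n$ for $s=2$ |
|---|---|---|---|
| $y$ | crossing | $1$ | $n^{-2/5}(\log n)^{3/5}$ |
| $1-y$ | cusp | $3/2$ | $n^{-4/11}$ |
| $y^2$ | tangency | $3$ | $n^{-2/7}$ |

In the last row, a component of a bivariate additive model is harder to estimate than an unrestricted bivariate function under a regular design.

## 5. Conclusions

The dimension reduction of additive models does not require a design density or a positive angle. For two predictors on a common cycle and almost every lag, the effective dimension at a given point is at most two under (A4), and it equals one under (A4′). The logarithmic loss relative to the oracle in Theorem 3 is unavoidable.

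Three questions remain open. We have not classified Liouville rotation numbers for general waveforms. For smooth waveforms with several peaks we prove only the bound two, and we do not know whether the dimension is one for almost every lag. Finally, the band in Theorem 4 is conservative and uses $s$, $L$ and $\sigma$; we give no adaptive or asymptotically exact band.

## Appendix

Lemmas A.1–A.3 are in Subsection A.6. Throughout, $b$ is a fixed smooth function supported in $[-1,1]$, with $0\le b\le1$ and $b(0)=1$. A dyadic number is an integer power of two.

### A.1 Proofs of Proposition 1 and Theorem 4

Write $\mathbf m=(m(\mathbf X_i))_{i\le n}$. Since $\mathcal M$ is symmetric, the objective in (2.1) equals
$$\sup_{m\in\mathcal M,\ |z|\le\lambda}\{m_1(x)-w^T(\mathbf m-z)\}.$$
The vectors $(m_1(x),\mathbf m,z)$ form a compact convex set, so the minimax theorem gives
$$E_\lambda(x)=\sup\{m_1(x):m\in\mathcal M,\ |\mathbf m|\le\lambda\}\le L.\tag{A.1}$$
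By (A3) and the orthogonality of centered components under Lebesgue measure, $\|f-\bar f\|^2\le CEm(\mathbf X)^2$. Lemma A.3(a) now shows that, outside an event of probability $O(1/n)$,
$$E_\lambda(x)\le C\omega_x\{(1+\lambda)n^{-1/2}\}\quad\text{for all }x\text{ and }\lambda.\tag{A.2}$$

Given the design, the risk of $\hat m_{1,\sigma}(x)$ is at most $E_\sigma(x)$. Taking $m_2=0$ and $m_1$ a multiple of $\cos\pi y$ or $\cos2\pi y$ shows that $\omega_x(\delta)\ge c\delta$. The exceptional event is therefore negligible, and the risk is at most $C\omega_x(n^{-1/2})$.

Conversely, take an $n^{-1/2}$-feasible pair and the two regression functions $\pm(L/2)(m_1+m_2-\bar f)\in\mathcal M$. The Kullback–Leibler divergence between the two samples is bounded. The two-point bound (Tsybakov, 2009, Theorem 2.2) gives $R_n(x)\ge c|m_1(x)|$. This proves Proposition 1 and Theorem 4(a).

For (b), a Gaussian union bound shows that, with probability at least $1-\beta$, the noise term is at most $\lambda|\hat w|$ at all $n+1$ grid points. The Lipschitz bound on $m_1$ extends coverage to $[0,1]$, and (A.2) bounds the width.

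For (c), the identity in (A.1) holds with the new target and class. By Lemma A.3(b), outside an event of probability $O(1/n)$, the bound $|\mathbf m|\le\sigma$ implies $Em(\mathbf X)^2\le\delta^2:=C\log n/n$. Then $E\{m(\mathbf X)^2\mid Z=z\}\le\delta^2$ for some $z\in[-\eta,\eta]^2$. After centering and scaling, the pair $m_\alpha(\cdot+z_\alpha)$ is $C\delta$-feasible. So the oscillation of $m_1$ on $[z_1,1+z_1]\supset[\eta,1-\eta]$ is at most $C\omega(\delta)\le CR_n\sqrt{\log n}$. ∎

### A.2 Averaging over the lag

**Proof of Proposition 2.** Let $\mathcal A_\alpha$ be the space of mean-zero functions $g\circ\gamma_\alpha$ with $g$ Lipschitz. In this proof only, $v\in\mathcal A_2$ denotes the unshifted function. For $(u,v)\in\mathcal A_1\times\mathcal A_2$ define
$$Q_\tau(u,v)=K\|u+v(\cdot+\tau)\|^2+K^{-1}(\|u'\|^2+\|v'\|^2),\qquad W_K(\theta,\tau)=\sup_{(u,v)\ne0}\frac{u(\theta)^2}{Q_\tau(u,v)}.$$
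The function $W_K$ is lower semicontinuous and at most $K$. We claim that
$$\int_0^1W_K(\theta,\tau)\,d\tau\le C\log K\quad\text{for every }\theta,\tag{A.3}$$
with an absolute constant $C$.

*Step 1: a positive quadratic form.* Let $h=g\circ\gamma_\alpha$, where $g$ is complex and Lipschitz. Then $h'\bar h$, with the bar here denoting conjugation, is the derivative of the periodic function $\int_0^{\gamma_\alpha}g'\bar g$. Its integral vanishes, so the Fourier coefficients of $h$ satisfy
$$\sum_kk|\hat h(k)|^2=0.\tag{A.4}$$

Let $\tau\mapsto(u_\tau,v_\tau)$ be a bounded measurable map from $\mathbb T$ into a finite-dimensional subspace of $\mathcal A_1\times\mathcal A_2$. Let $A_{kj}$ and $B_{kj}$ be the Fourier coefficients on $\mathbb T^2$ of $u_\tau(\theta)$ and $v_\tau(\theta+\tau)$, where $k$ is the frequency in $\theta$ and $j$ the frequency in $\tau$. For each $j$, apply (A.4) to
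$$\int u_\tau e^{-2\pi ij\tau}d\tau\qquad\text{and}\qquad\int v_\tau e^{-2\pi ij\tau}d\tau.$$
This gives $\sum_kk|A_{kj}|^2=0$ and $\sum_kk|B_{k,j+k}|^2=0$. Multiply by $\operatorname{sgn}j$ and sum over $j$; the double sums converge absolutely. We obtain
$$\sum_{k,j}k\operatorname{sgn}(j)|A_{kj}|^2=0=\sum_{k,j}k\operatorname{sgn}(j-k)|B_{kj}|^2.$$
The weight $k\{\operatorname{sgn}j-\operatorname{sgn}(j-k)\}$ is nonnegative, and it equals $|k|$ at $j=0$. Hence
$$\begin{aligned}\sum_k|k||A_{k0}|^2&\le\sum_{k,j}k\{\operatorname{sgn}j-\operatorname{sgn}(j-k)\}|A_{kj}|^2\\&=\sum_{k,j}k\operatorname{sgn}(j-k)\big(|B_{kj}|^2-|A_{kj}|^2\big)\\&\le\sum_{k,j}|k|\,|A_{kj}+B_{kj}|\,(|A_{kj}|+|B_{kj}|)\le\int_0^1Q_\tau(u_\tau,v_\tau)\,d\tau.\end{aligned}\tag{A.5}$$

*Step 2: duality.* Fix $\theta$. A supremum of continuous functions of $\tau$ equals the supremum of a countable subfamily. By monotone convergence, it suffices to prove (A.3) for the maximum $W(\tau)$ over finitely many pairs.

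Choose a maximizing pair for each $\tau$, and scale it so that $u_\tau(\theta)=Q_\tau(u_\tau,v_\tau)=W(\tau)$. Put $I=\int W$. Then
$$I=\sum_{k\ne0}A_{k0}e^{2\pi ik\theta},\qquad \sum_k|k||A_{k0}|^2\le I,\qquad \sum_kk^2|A_{k0}|^2\le KI,$$
where the middle bound is (A.5). Split the first sum at $|k|=K$ and apply the Cauchy–Schwarz inequality to each part. This gives $I\le C(I\log K)^{1/2}$, which proves (A.3).

By (A.3), the series $\sum_{j\ge1}j^{-3}\{W_{2^j}(\theta_0,\tau)+\int W_{2^j}(\theta,\tau)d\theta\}$ is integrable in $\tau$, and hence finite almost everywhere. This proves the proposition for dyadic $K$, and thus for all $K\ge2$. ∎

**Proof of Theorem 1.** Choose $\theta_0$ with $\gamma_1(\theta_0)=x$, and $\tau$ as in Proposition 2. Take a $\delta$-feasible pair and subtract constants so that $\bar u=\bar v=0$. Call the resulting components $\tilde m_\alpha$, and put $S=\|u\|+\|v\|\le2\|u\|+\delta$.

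A change of variables on the monotone pieces gives $\|\tilde m_1\|_{L^2[0,1]}\le C\|u\|$ and $\|u'\|\le C\|\tilde m_1'\|_{L^2[0,1]}$, and likewise for $v$. By Lemma A.1, $\|u'\|+\|v'\|\le C(\ell^{s-1}+S/\ell)$ for $0<\ell\le1$. Proposition 2 therefore yields
$$u(\theta_0)^2+S^2\le C_1(\log K)^3\{K\delta^2+(K\ell^2)^{-1}(\ell^{2s}+S^2)\}.$$
For large $K$, take $\ell^2=2C_1(\log K)^3/K$. The term in $S^2$ is then absorbed on the left, and
$$u(\theta_0)^2+S^2\le C\{\ell^{2s}+\delta^2\ell^{-2}\log^6K\}.$$
Choose $K$ so that $\ell^{2s+2}\asymp\delta^2\log^6(1/\delta)$. Since $m_1(x)=u(\theta_0)-\int_0^1\tilde m_1$, we get $\omega_x(\delta)\le C\ell^s$. Proposition 1 gives the upper bound.

For triangular waves and any integer $K$, Dirichlet's theorem gives $1\le k\le K$ with $\langle2k\tau\rangle\le1/K$. Replacing $k$ by $2k$ if necessary, we have $|\cos\pi kx|\ge1/2$ and $|2k\tau-p|\le2/K$ for some integer $p$. Take
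$$m_1(y)=cK^{-s}\cos\pi ky,\qquad m_2=(-1)^{p+1}m_1.$$
Then $u=cK^{-s}\cos2\pi k\theta$ and $|f|\le CK^{-s-1}$. Thus $\omega_x(K^{-s-1})\ge cK^{-s}$, which gives the lower bound. ∎

### A.3 Rational rotation numbers: proof of Proposition 3

Put $F=T^q$. If $F=\mathrm{id}$, take $\varphi=\sum_{i=0}^{q-1}\varphi_0\circ T^i$ in (3.2), with $\varphi_0$ a narrow nonnegative bump. Then $f=0$ and $u$ is not constant, so $\omega(0)>0$. From now on $F\neq\mathrm{id}$.

**Localization of the upper bound.** Take a $\delta$-feasible pair. By (3.1) and Lemma A.1, both $f-\bar f$ and $u\circ T-u$ are uniformly $O(\delta^{2s/(2s+1)})$. This is smaller than the bounds to be proved.

Select one point from each periodic orbit, taking a fold when the orbit contains one. Every forward orbit converges to a periodic orbit. So, given neighborhoods $O$ of the selected points, finitely many sets $T^{-i}O$ cover $\mathbb T$. It is therefore enough to bound the oscillation of $u$, or of $v$, on a fixed one-sided neighborhood of each selected point.

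Let $z\in[0,z_0]$ be a smooth coordinate on such a neighborhood, with the periodic point at $0$. Replacing $F$ by $F^{-1}$ if needed, assume $F(z)<z$ for $z>0$. If $e=1$, let $g=u$. If $e=2$, let $g$ be whichever of $u,v$ belongs to the fold, and let $z$ be its Morse coordinate. After subtracting a constant, in both cases
$$g(z)=g_0(z^e),\qquad g(0)=0,\qquad \|g_0\|_{C^s}\le C.$$
By (3.1), $G=g\circ F-g$ has $L^2$ norm at most $C\delta$.

**Upper bound at a hyperbolic point.** For small $z_0$ we have $F(z)\le\vartheta z$ with $\vartheta<1$. For $z\le z_0/2$ put $z_i=F^i(z)$, so that $-g(z)=\sum_iG(z_i)$. Let $\ell$ be small and $\Lambda=\log(1/\ell)$.

At most $C\Lambda$ of the $z_i$ exceed $\ell$, and their intervals $[z_i,z_i+\ell]$ have bounded overlap. By Lemma A.1 and Cauchy–Schwarz, these terms contribute at most
$$C\{\Lambda\ell^s+\delta(\Lambda/\ell)^{1/2}\}.\tag{A.6}$$
For $z_i\le\ell$, the same lemma and $G(0)=0$ give $|G(z_i)|\le C(z_i/\ell)(\ell^s+\delta\ell^{-1/2})$. The sum of these terms is also bounded by (A.6). The choice $\ell^{2s+1}\Lambda\asymp\delta^2$ gives $|g|\le C\Omega(\delta)$.

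**Upper bound at a point with $\mu\ge2$.** Write $F(z)=z-z^\mu\chi(z)$, with $\chi$ smooth and positive. Take $z_0$ small, and put $\epsilon=\ell^{es}+\delta\ell^{1/2-\mu}$. We show that
$$|g|\le C\epsilon\quad\text{on }[0,z_0/4]\quad\text{for all small }\ell.\tag{A.7}$$
The choice $\ell^{es+\mu-1/2}=\delta$ then gives the exponent $2s/\{2s+(2\mu-1)/e\}$, as required.

*Step 1: near the fixed point.* Let $P(z)$ be the Taylor polynomial of $g_0$ at $0$, of degree $k_s$, evaluated at $z^e$. Then $|(g-P)'(z)|\le Cz^{es-1}$. Put $M=\sup_{[0,\ell]}|P'|$. By equivalence of norms on polynomials, $|P''|\le CM/\ell$ on $[0,\ell]$. On that interval, therefore,
$$|G+z^\mu\chi P'|\le C(\ell^{2\mu-1}M+\ell^{es+\mu-1}),\qquad \|z^\mu\chi P'\|_{L^2[0,\ell]}\ge c\ell^{\mu+1/2}M.$$
As $\mu\ge2$, it follows that $\ell M\le C\epsilon$ for small $\ell$. So the coefficient of $z^j$ in $P$ is $O(\epsilon\ell^{-j})$. Together with the Taylor remainder, this gives
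$$\|g(r\,\cdot)\|_{C^s[0,4]}\le C\epsilon(r/\ell)^{es},\qquad \ell\le r\le z_0/4.\tag{A.8}$$
In particular $|g|\le C\epsilon$ on $[0,\ell]$.

*Step 2: halving the distance.* For $r\in[\ell,z_0/4]$, let $N$ be the first index with $F^N(r)\le r/2$. Then $N\le Cr^{1-\mu}$. The map $F_r(y)=F(ry)/r$ sends $[0,4]$ into itself and differs from the identity by $O(r^{\mu-1})$ in every $C^k$ norm. By the chain rule and the discrete Gronwall inequality, its first $N$ iterates have bounded derivatives of each fixed order, and first derivatives bounded below. Hence
$$V(y)=g(F^N(ry))-g(ry)=\sum_{i<N}G(F^i(ry))$$
also satisfies the bound in (A.8).

Put $h=(\ell/r)^{e+1}$ and $J=[r,r+rh]$. The intervals $F^iJ$, $i<N$, have length at most $Crh$, and their left endpoints are at least $cr^\mu$ apart. Their overlap is thus at most $C(1+hr^{1-\mu})$. By Cauchy–Schwarz,
$$\frac1h\int_1^{1+h}V^2\le\frac{CN}{rh}(1+hr^{1-\mu})\delta^2\le C\delta^2\Big(\frac{r^{-\mu}}h+r^{1-2\mu}\Big).$$
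Since $e\le2\le\mu$ and $r\ge\ell$, we have $r^{-\mu}/h\le r\ell^{-\mu-1}\le r\ell^{1-2\mu}$. Lemma A.1 on $[1,1+h]$ now gives
$$|g(F^N(r))-g(r)|\le C\epsilon\{(\ell/r)^s+r^{1/2}+(\ell/r)^{\mu-1/2}\}.$$
Repeat this step until the point falls below $\ell$. The values of $r$ at least halve each time, so each of the three terms has a bounded sum. This proves (A.7).

**Lower bound in case (iii).** Let $\theta_*$ attain the maximum that defines $D$. Put $b_\ell=b((\cdot-\theta_*)/\ell)$ and $\varphi=\ell^{es}\sum_{i=0}^{q-1}b_\ell\circ T^i$. The pair (3.2) has bounded Hölder norms by Lemma A.2, using part (a) if $e=2$ and part (b) with $r\asymp1$ if $e=1$.

The function $\varphi\circ T-\varphi=\ell^{es}(b_\ell\circ T^q-b_\ell)$ is $O(\ell^{es+\mu-1})$ and is supported on a set of length $O(\ell)$. The oscillation of $u$ is at least $\ell^{es}$. Hence $\omega(\ell^{es+\mu-1/2})\ge c\ell^{es}$.

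**Lower bound in case (ii).** No fold is periodic, because $\iota_\alpha T^q\iota_\alpha=T^{-q}$ would force $(T^q)'=1$ there. Choose a nonperiodic $\theta_0$ outside the orbits of the folds. Choose a small interval $J=[\theta_0-h_0,\theta_0+h_0]$ whose images $T^iJ$, $i\in\mathbb Z$, are disjoint and stay a fixed distance from the folds. Put $w_i=(T^i)'(\theta_0)$.

By Koenigs' theorem, $T^q$ is analytically conjugate to a linear map near each periodic point. It follows that $w_i$ decays exponentially in $|i|$, that $(T^i)'\asymp w_i$ on $J$, and that the $k$th derivative of $T^{-i}$ on $T^iJ$ is $O(w_i^{-k})$. Define
$$\varphi(\theta)=\ell^s\sum_{i\in\mathbb Z}\ \sum_{\substack{h\ \mathrm{dyadic}\\ \ell/w_i\le h\le h_0}}b\Big(\frac{T^{-i}\theta-\theta_0}{h}\Big).$$
For $k\ge1$, its $k$th derivative on $T^iJ$ is at most $C\ell^s\sum_h(hw_i)^{-k}\le C\ell^{s-k}$. Its support avoids the folds, so the pair (3.2) has bounded Hölder norms by Lemma A.2(c).

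On $T^iJ$, the difference $\varphi\circ T-\varphi$ contains only the terms with $h$ between $\ell/w_i$ and $\ell/w_{i+1}$. There are boundedly many of these, each supported on a set of length $O(\ell)$. Only $O(\Lambda)$ indices $i$ contribute, where $\Lambda=\log(1/\ell)$. Thus $\|f\|^2\le C\ell^{2s+1}\Lambda$.

On the other hand, $u(\theta_0)\ge c\ell^s\Lambda$, and $u$ vanishes at the folds of $\gamma_1$. Taking $\ell^{2s+1}\Lambda\asymp\delta^2$ gives $\omega(\delta)\ge c\Omega(\delta)$. ∎

### A.4 Irrational rotation numbers: proof of Proposition 4

A $C^\infty$ circle diffeomorphism whose rotation number is irrational of finite type is $C^\infty$ conjugate to the rotation (Herman, 1979; Yoccoz, 1984). A smooth change of phase alters $L^2$ norms by bounded factors. So we may assume that $T(\theta)=\theta+\rho$ and that $0$ is a fold of $\gamma_1$.

The relation $\iota_1T\iota_1=T^{-1}$ makes $\iota_1(\theta)+\theta$ invariant under the rotation, and hence constant. Therefore $\iota_1(\theta)=-\theta$ and $\iota_2(\theta)=-\theta-\rho$. The folds are the points with $2\theta\in\mathbb Z$ or $2\theta+\rho\in\mathbb Z$.

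**(a)** Take a $\delta$-feasible pair and put $g=u\circ T-u$, so that $\|g\|\le C\delta$. Let $\chi$ be a smooth even cutoff, equal to one on $[-1,1]$ and supported in $[-2,2]$. For dyadic $N$, obtain $u_N$ and $g_N$ from $u$ and $g$ with the Fourier multiplier $\chi(k/2N)-\chi(k/N)$. For dyadic $K\ge2$,
$$u-\bar u=u_{\rm low}+\sum_{N\ge K}u_N,\qquad \sum_N\|g_N\|^2\le C\delta^2,$$
where $u_{\rm low}$ has frequencies $0<|k|\le2K$.

*Low frequencies.* The points $k\rho$, $|k|\le2K$, are $cK^{-a}$-separated on $\mathbb T$. Therefore
$$\sup|u_{\rm low}|\le C\|g\|\Big(\sum_{0<|k|\le2K}\langle k\rho\rangle^{-2}\Big)^{1/2}\le C\delta K^a.$$

*The gain at a fold.* We claim that
$$|u_N(\theta)|\le C\big(\langle\theta\rangle/N+N^{-2}\big)^s.\tag{A.9}$$
Indeed, $u_N(\theta)=\int_{\mathbb R}u(\theta-y/N)\psi(y)\,dy$ for a Schwartz function $\psi$ all of whose moments vanish. Let $P$ be the Taylor polynomial of $m_1$ at $\gamma_1(\theta)$. The derivatives of $P\circ\gamma_1$ of each order are bounded, so this function contributes $O(N^{-2s})$. The Taylor remainder contributes at most the right side of (A.9), because $\gamma_1'(0)=0$ gives
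$$|\gamma_1(\theta-y/N)-\gamma_1(\theta)|\le C(|y|/N)(\langle\theta\rangle+|y|/N).$$
In particular, the terms with $N>K^2$ sum to $O(K^{-2s})$.

*Intermediate frequencies.* Let $K\le N\le K^2$, and set
$$\kappa=\frac{a-1}{2a},\qquad r=\frac N{K^2}\Big(\frac KN\Big)^\kappa\le1.$$
Let $q$ be the first continued fraction denominator of $\rho$ with $q\ge2/r$, and let $q'$ be the preceding one. The standard bounds $1/(2q)\le\langle q'\rho\rangle\le1/q$ give $q\le Cr^{-a}$. The points $\theta+i\rho$, $0\le i<q$, are $1/(2q)$-separated, and one of them is within $2/q\le r$ of $0$.

Sum the identity $g_N=u_N\circ T-u_N$ along the orbit up to that point, and apply (A.9) there. This gives
$$|u_N(\theta)|\le CK^{-2s}(K/N)^{\kappa s}+\sum_{i<q}|g_N(\theta+i\rho)|.$$
The large sieve inequality (Montgomery, 1978) states that $\sum_i|h(\theta_i)|^2\le(2M+1+\Delta^{-1})\|h\|^2$ for a trigonometric polynomial $h$ of degree $M$ and $\Delta$-separated points $\theta_i$. So the last sum is at most $C\{q(N+q)\}^{1/2}\|g_N\|$. Our choice of $r$ gives
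$$q^2\le CK^{2a}(K/N)^{2a(1-\kappa)},\qquad qN\le CK^{2a}N^{-(a-1)/2}.$$

Now sum over $N$ and use Cauchy–Schwarz. The result is
$$\sup|u-\bar u|\le C\big(\Lambda K^{-2s}+\delta\Lambda^{1/2}K^a\big),$$
where $\Lambda=1$ if $a>1$ and $\Lambda=\log K$ if $a=1$. The choice $K^{2s+a}\asymp\Lambda^{1/2}/\delta$ proves (a).

**(b)** Take $\varphi=k^{-2s}\cos2\pi k\theta$ in (3.2). Then $u=2\varphi$ and $\|f\|\le Ck^{-2s}\langle k\rho\rangle$. The Hölder norms are bounded by Lemma A.2(a) and (c).

**(c)** By a theorem of Khintchine (Cassels, 1957, Chapter V), there are $y\in\mathbb R$ and $c>0$ with $\langle y+i\rho\rangle\ge c/|i|$ for all integers $i\ne0$. If $y$ is an integer, then $\rho$ is badly approximable and $y=1/2$ works too. So assume $y\notin\mathbb Z$, and put $\theta_i=y/2+i\rho$. The distance from $\theta_i$ to the folds is at least $c/(1+|i|)$.

For small $\ell$, let $M$ range over the dyadic numbers between $1$ and $M_*=\ell^{-1/(2a+2)}$. Define
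$$\varphi=\sum_M\varphi_M,\qquad \varphi_M(\theta)=\ell^s\sum_{|i|<M}\Big(1-\frac{|i|}M\Big)\,b\Big(\frac{\theta-\theta_i}{\ell M}\Big).$$
Since $\ell M_*=o(M_*^{-a})$, the intervals of radius $\ell M_*$ around $\theta_i$, $|i|\le M_*$, are disjoint. The $i$th one is at distance at least $c/(1+|i|)$ from the folds. By Lemma A.2(b), its contribution to $m_\alpha^{(k)}$, $k\ge1$, is at most
$$C\ell^s\sum_{M>|i|}\Big(\frac{\ell M}{1+|i|}\Big)^{-k}\le C\ell^{s-k}.$$
Each value of a predictor comes from at most two phases, so the pair (3.2) has bounded Hölder norms.

The function $\varphi_M\circ T-\varphi_M$ is bounded by $\ell^s/M$ and is supported on a set of measure at most $4\ell M^2$. For $M\le M'$, the inner product of two such functions is at most $4\ell^{2s+1}M/M'$. Hence $\|f\|^2\le C\ell^{2s+1}\log(1/\ell)$.

Finally, $u(\theta_0)\ge c\ell^s\log(1/\ell)$ and $u(0)=0$. As in the hyperbolic case, $\omega(\delta)\ge c\Omega(\delta)$. ∎

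### A.5 Typical lags: proof of Theorem 3

We show that almost every $\tau$ falls under Theorem 2(ii), or under Theorem 2(iv) with $\nu=1$. Tsujii (1992) proved a related statement for families obtained by adding a constant to a circle map. Our family has a different form, so we give a proof.

Let $\iota$ be the involution of the unshifted $\gamma_2$, and work with lifts to $\mathbb R$. Then $T_\tau(\theta)=\iota_1(\iota(\theta+\tau)-\tau)$. Both involutions are decreasing, so $\partial_\tau T_\tau\ge c_0>0$. By the chain rule, $\partial_\tau T_\tau^q\ge c_0$ for all $q\ge1$.

*Rational values.* For integers $p$ and $q\ge1$, the equation $T_\tau^q(\theta)=\theta+p$ has a unique solution $\tau=t_{p,q}(\theta)$, which is smooth and periodic in $\theta$. Its range $I_{p,q}$ is the compact interval on which $\rho(\tau)=p/q$. A lag with a nonhyperbolic periodic point is a critical value of some $t_{p,q}$. These lags form a null set by Sard's theorem.

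*Finite type.* Suppose that $\rho=\rho(\tau)$ is irrational and $|q\rho-p|\le q^{-3}$. The rotation number $q\rho$ of $T_\tau^q$ lies between the minimum and maximum of $T_\tau^q(\theta)-\theta$. So some $\theta$ satisfies $|T_\tau^q(\theta)-\theta-p|\le q^{-3}$. Since $\tau\notin I_{p,q}$, it lies within $q^{-3}/c_0$ of an endpoint of $I_{p,q}$.

For $\tau\in[0,1]$ only $O(q)$ values of $p$ occur. By the Borel–Cantelli lemma, almost every lag with irrational rotation number has type at most three.

*Type one.* At such a lag, a smooth diffeomorphism $H$ conjugates $T_\tau$ to a rotation. For $\tau'>\tau$ we then have
$$HT_{\tau'}H^{-1}(y)\ge y+\rho(\tau)+c_0(\min H')(\tau'-\tau).$$
So $\tau$ belongs to one of the sets
$$S_k=\{\tau:\rho(\tau')-\rho(\tau)\ge(\tau'-\tau)/k\ \text{ for all }\tau'>\tau\},\qquad k=1,2,\dots$$
On $S_k$ the map $\rho$ is injective with a Lipschitz inverse. The numbers of type greater than one form a null set, and so their preimage in each $S_k$ is null. ∎

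### A.6 Technical lemmas

**Lemma A.1.** *If $\|g\|_{C^s}\le M$ on an interval $I$ of length $\ell\le1$, then*
$$\sup_I|g|+\ell\operatorname*{ess\,sup}_I|g'|\le C\big(M\ell^s+\ell^{-1/2}\|g\|_{L^2(I)}\big).$$
*If $\|g\|_{C^s}\le M$ on $[0,1]$, then $\|g'\|_{L^2}\le C(M\ell^{s-1}+\ell^{-1}\|g\|_{L^2})$ for $0<\ell\le1$.*

*Proof.* A Taylor polynomial $P$ of degree $k_s$ satisfies $|g-P|+\ell|g'-P'|\le CM\ell^s$ almost everywhere on $I$. Equivalence of norms on polynomials gives the first bound. For the second, square the first and sum over a partition into intervals of length comparable to $\ell$. ∎

**Lemma A.2.** *Let the waveforms be smooth, each with exactly two critical points, both nondegenerate. Let $0<h\le1$, and suppose that $\varphi$ is smooth with $|\varphi^{(k)}|\le Ch^{-k}$ for $0\le k\le2\lceil s\rceil$. Let $m_1,m_2$ be given by (3.2).*

*(a) For $k\le\lceil s\rceil$, $|m_\alpha^{(k)}|\le C'h^{-2k}$.*

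*(b) If $\varphi$ vanishes within distance $r$ of the folds and $h\le Cr$, then $|m_\alpha^{(k)}|\le C'(hr)^{-k}$ for $k\le\lceil s\rceil$.*

*(c) If $\ell\le1$, any function $g$ with $|g|\le C$ and $|g^{(k)}|\le C\ell^{s-k}$ for $1\le k\le\lceil s\rceil$ has $\|g\|_{C^s}\le C'$.*

*Proof.* At distance at least $r$ from the folds, $|\gamma_\alpha'|\ge cr$. Repeated application of $d/dx=(\gamma_\alpha')^{-1}d/d\theta$ gives (b). It also gives (a) outside a fixed neighborhood of the folds.

Near a fold we follow Whitney (1943). In a Morse coordinate $z$, the function $u$ or $v$ is an even function $g(z)$, and $d/dx$ acts as $\pm(2z)^{-1}d/dz$. The function $g'(z)/z=\int_0^1g''(tz)\,dt$ is again even, and its $j$th derivative is bounded by $\sup|g^{(j+2)}|$. Iterating proves (a).

Part (c) is immediate for integer $s$. Otherwise $k_s\ge1$, and
$$|g^{(k_s)}(x)-g^{(k_s)}(y)|\le C\ell^{s-k_s}\min(1,|x-y|/\ell)\le C|x-y|^{s-k_s}.\qquad∎$$

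**Lemma A.3.** *Each of the following bounds holds simultaneously for all $m\in\mathcal M$, outside an event of probability $O(1/n)$.*

*(a) Under (A3) and (A4), $Em(\mathbf X)^2\le C(|\mathbf m|^2+1)/n$.*

*(b) For any design on a fixed box on which the Hölder bounds hold, $Em(\mathbf X)^2\le C(|\mathbf m|^2+\log n)/n$, with constants independent of the design.*

*Proof.* We use the matrix Chernoff bound (Tropp, 2012, Theorem 1.1). Suppose that $n$ i.i.d. positive semidefinite $p\times p$ matrices have mean $I$ and norm at most $B$. Then their average is at least $I/2$, except with probability at most $p\exp\{-n/(8B)\}$. Put $N=\lceil\sqrt n\rceil$.

(a) The variable $m(\mathbf X)$ is an additive Lipschitz function of $(U,X_3,\dots,X_d)$. It is therefore uniformly within $C/N$ of an additive constant spline $g$ in these variables, with $N$ equal bins in each. By (A3), all such splines satisfy $\sup g^2\le CN\,Eg^2$. Apply the Chernoff bound in an orthonormal basis of this space, with $B=CN$. It shows that $Eg^2$ is at most twice the sample mean of $g^2$, for all such $g$. This proves (a).

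(b) Let the vector $\psi(\mathbf x)$ consist of the constant $\sqrt N$ and the indicators $1\{x_\alpha\ge j/N\}$ for the grid points in the box. Then $|\psi|^2\le CN$, and each $m$ is uniformly within $C/N$ of some $\xi^T\psi$ with $|\xi|^2\le C/N$. Let $\Sigma=E\psi\psi^T$, let $\hat\Sigma$ be its sample version, and put $\kappa=C_1N\log n/n$.

Apply the Chernoff bound to $(\Sigma+\kappa I)^{-1/2}(\psi\psi^T+\kappa I)(\Sigma+\kappa I)^{-1/2}$, whose norm is at most $1+CN/\kappa$. For large $C_1$, it gives $\xi^T\Sigma\xi\le2\xi^T\hat\Sigma\xi+\kappa|\xi|^2$ for all $\xi$, with the required probability. This proves (b). ∎
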